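# Hard and easy generating functions for the linear complementarity problem with a Toeplitz matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Positive definite Toeplitz systems can be solved in nearly linear time. We show that the corresponding linear complementarity problem (LCP) is as hard as sparse linear programming, even for matrices prescribed in advance. First, the LCP for an explicit family of circulants with two eigenvalues is equivalent, under nearly linear reductions, to nonnegative least squares with a sparse integer matrix. If that matrix has boundedly many nonzeros per row and column, the reduction to the circulant preserves the condition number up to logarithmic factors. Second, given $\delta>0$ and a polynomial bound on data, solution norm, and inverse accuracy, we construct one $C^1$ generating function with a single zero of finite order. Its Toeplitz matrices of order about $m^{1+\delta}$ encode all linear programs with $m$ nonzeros that obey the bound. In the other direction, we give a nearly linear method for integrable generating functions comparable to $|\theta|^{-\sigma}$, $0<\sigma\le1$. It solves the elastic half-space contact problem on a dyadic square grid of $N$ cells in $O(N\log^2N)$ operations per digit.

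**Key words.** linear complementarity problem, Toeplitz matrix, generating function, linear programming, normal contact

**AMS subject classifications.** 65F10, 65Y20, 90C33, 15B05

## 1. Introduction

Frictionless contact with an elastic half-space leads, on a uniform grid, to an LCP with Toeplitz structure. Vollebregt [18] treated it by preconditioned conjugate gradients, Zhao, Vollebregt, and Oosterlee [20] by multigrid with active sets, and Bemporad and Paggi [4] by nonnegative least squares. These solvers are fast in experiments, but we know of no nearly linear cost bound for them that holds for all surfaces.

Wu and Li [19] considered general positive definite Toeplitz matrices. Their MCSCS method combines the modulus-based iteration of Bai [2] with the circulant and skew-circulant splitting of Ng [15]. For a symmetric matrix of order $n$ and condition number $\kappa$, their optimal outer contraction factor is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. This gives $O(\sqrt\kappa)$ outer steps per digit. Toeplitz *linear systems* do not have this dependence on $\kappa$. They can be solved in $O(n\log^2n)$ operations [1], and there are optimal preconditioners for many generating functions with zeros [6]. The basic question is whether the LCP admits equally fast methods.

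In this paper we answer this question by three results.

1. An explicit circulant with two eigenvalues is universal (Theorem 4.3, Corollary 4.4). An LCP solver for it with cost exponent below two, and polylogarithmic dependence on conditioning and accuracy, would give such a solver for sparse linear programs. None is known to us, even for sparse linear systems; see [8, 12]. Likewise, a cost of $n\kappa^\gamma$ with $\gamma<1/2$ would carry over to all nonnegative least squares problems with an integer matrix having boundedly many nonzeros per row and column.
2. The hardness persists for the sections $T_N(f)$ of **one fixed generating function** in the Wiener class, with one zero of finite order (Theorem 5.1, Corollary 5.2). The function depends only on the permitted loss $\delta$ in the size exponent and on a polynomial bound for the programs. The program itself enters only through the vector $q$.
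3. The contact matrix and the ill-conditioned test matrices $(1+|i-j|)^{-p}$, $0<p<1$, of [19] belong to a class that can be solved in nearly linear time for every $q$ (Theorem 6.3).

The first two results are reductions, not unconditional lower bounds. Their closest predecessors are the hardness theorems of Kyng and Zhang [13] for structured linear systems, of Ding, Kyng, and Zhang [11] for two-commodity flow, and of De Loera and Onn [10] for transportation programs. None of these concerns Toeplitz matrices. We use the classical tensor description of vanishing sums of roots of unity [9, 14] and Beneš routing [5]. The third result combines Haar norm estimates of the kind proved by Oswald [16] with an idea of Chen, Peng, and Wang [7], who precondition a constrained problem by another constrained problem with tree structure.

Section 2 fixes the notation, and Section 3 gives an iteration that transfers a solver from one matrix to another. The universal circulant and the universal generating functions are constructed in Sections 4 and 5. Section 6 contains the fast method, and Section 7 concludes.

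## 2. Preliminaries

For a symmetric positive definite (SPD) matrix $A$, the problem LCP$(q,A)$ is
$$z\ge0,\qquad w=Az+q\ge0,\qquad z^Tw=0 .$$
Its unique solution $z^*$ minimizes $\frac12z^TAz+q^Tz$ over $z\ge0$. For $0<\varepsilon\le\frac12$, an *$\varepsilon$-solution* is a vector $z\ge0$ with $\|z-z^*\|\le\varepsilon\|q\|/\|A\|$.

Unmarked norms are Euclidean, $\log$ has base 2, and $\preceq$ is the semidefinite order. The symbol $\asymp$ means equality up to constant factors. We count arithmetic operations and comparisons. The notation $\tilde O$ hides powers of the logarithms of dimensions, condition numbers, entry and solution bounds, and $1/\varepsilon$.

Let $\langle\cdot\rangle$ be the mean over a period, and put $\hat z(\theta)=\sum_jz_je^{ij\theta}$. The Toeplitz matrix $T_N(f)$ generated by an even function $f$ satisfies $z^TT_N(f)z=\langle f|\hat z|^2\rangle$.

For disjoint index sets $X,Y$, define $A[X|Y]$ by
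$$x^TA[X|Y]\,x=\min\{z^TAz:\ z_X=x,\ z_j=0\text{ for }j\notin X\cup Y\}.$$
This is a Schur complement of a principal submatrix. Its eigenvalues lie between the extreme eigenvalues of $A$.

**Definition 2.1.** An SPD matrix $A$ *represents* $M$ *with distortion* $D$ if, for some $X$, $Y$, and $t>0$, and some ordering of $X$,
$$M\preceq tA[X|Y]\preceq DM .$$

The map $A\mapsto A[X|Y]$ is monotone, and $A[X|Y][X'|Y']=A[X'|Y\cup Y']$. Hence representations compose, and their distortions multiply.

**Lemma 2.2.** *Let $F=(F_{ij})_{i,j=1,2}$ be a block matrix with $F_{22}$ square and nonsingular and $\|F\|\|F_{22}^{-1}\|\le\nu$. Put $B=F_{11}-F_{12}F_{22}^{-1}F_{21}$. For every $\mu>0$, the matrix $F^TF+\mu I$ represents $B^TB+\mu I$ with distortion $(1+\nu^2)^2$.*

*Proof.* For $\xi=(x,v)$ we have $Bx=[I,\,-F_{12}F_{22}^{-1}]F\xi$. Thus $\|Bx\|^2\le(1+\nu^2)\|F\xi\|^2$ for all $v$. The choice $v=-F_{22}^{-1}F_{21}x$ gives $\|F\xi\|=\|Bx\|$ and $\|\xi\|^2\le(1+\nu^2)\|x\|^2$. □

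In a product of finite sets, a *line of direction $i$* is obtained by fixing all coordinates except the $i$th.

**Lemma 2.3** (See [5, 17]). *Every permutation $\pi$ of $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_r$ is a product of $2r-1$ permutations, each of which changes only one coordinate. They can be found in $O(|\mathcal A|\sum_i|\mathcal A_i|)$ operations.*

*Proof.* Take two copies of the set of lines of direction 1. For each $t$, join the line of $t$ in the first copy to the line of $\pi(t)$ in the second. This regular bipartite multigraph has a proper edge coloring by $\mathcal A_1$, computable in $O(|\mathcal A||\mathcal A_1|)$ operations [17]. Replace $t_1$ by the color of its edge. Route the other coordinates by induction, simultaneously in all slices of constant first coordinate. Finally set the first coordinate to $\pi(t)_1$. □

## 3. The transfer iteration method

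Let $A$ have order $n$ and condition number at most $\kappa$, and let it represent $M$ with distortion $D$. We absorb $t$ into $A$ and write $Z$ for the complement of $X\cup Y$. The following iteration solves LCP$(q,M)$ by means of LCPs whose matrix is always $A$.

**Method 1.** Transfer Iteration Method.

*Step 1:* Choose a tolerance $\eta$. Set $x^0=0$ and $k=0$.

*Step 2:* Compute $g=Mx^k+q$ and $h=\kappa\|g\|_1$. In blocks $(X,Y,Z)$, put
$$\ell=\big(x^k,\ (h/A_{11})\mathbf 1,\ 0\big),\qquad u=(g,\ 0,\ h\mathbf 1),$$
where $A_{11}$ is the first diagonal entry of $A$.

*Step 3:* Compute an $\eta$-solution $z$ of LCP$(u-A\ell,A)$.

*Step 4:* Set $x^{k+1}=z_X$, increase $k$, and go to Step 2.

**Theorem 3.1.** *Let $\Lambda=2n\kappa D$ and $\eta=\varepsilon\Lambda^{-C}$ with a sufficiently large absolute constant $C$. Then Method 1 gives an $\varepsilon$-solution of LCP$(q,M)$ after $O(D\log(\Lambda/\varepsilon))$ iterations.*

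*Proof.* Let $y$ minimize $\frac12y^TAy+g^Ty_X$ subject to $y_X\ge-x^k$ and $y_Z=0$. Since $0$ is feasible, $y^TAy\le-g^Ty_X$. Therefore $\|y\|\le\|g\|/\lambda_{\min}(A)\le h/A_{11}$ and $\|Ay\|\le h$.

Put $z=y+\ell$ and $w=Ay+u$. On $X$ these vectors are nonnegative and complementary. On $Y$ we have $z\ge0$ and $w=0$, and on $Z$ we have $z=0$ and $w\ge0$. So $y+\ell$ is the exact solution in Step 3.

Let $G=A[X|Y]$. Eliminating $y_Y$ shows that $x^k+y_X$ is the projection, in the $G$-norm, of $x^k-G^{-1}(Mx^k+q)$ onto the nonnegative orthant. Since $M\preceq G\preceq DM$, this map contracts the $G$-norm by the factor $1-1/D$. Its fixed point is the solution $x^*$ of LCP$(q,M)$.

For the error analysis, scale so that $\|M\|=\|q\|=1$. Then $1\le\|G\|\le D$. The spectra of $A$ and $G$ therefore lie in $[1/\kappa,\kappa D]$, and that of $M$ lies in $[1/(\kappa D),1]$. The errors $e_k=\|x^k-x^*\|_G$ satisfy $e_0\le\Lambda^2$, and $\|u-A\ell\|\le\Lambda^{O(1)}(1+e_k)$. Hence
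$$e_{k+1}\le(1-1/D)e_k+\eta\Lambda^{C_1}(1+e_k)$$
with an absolute constant $C_1$. For $C\ge C_1+3$ this gives $e_{k+1}\le(1-\frac1{2D})e_k+\varepsilon\Lambda^{-3}$. The claim follows from $\|x^k-x^*\|\le\sqrt\kappa\,e_k$. □

## 4. A universal circulant matrix

Let $p_1<p_2<\cdots$ be the odd primes, and let $\mathcal N$ be the set of products $p_1\cdots p_k$. By Chebyshev's estimates, $p_k=O(\log(p_1\cdots p_k))$. For $n\in\mathcal N$, define the circulant of normalized Ramanujan sums
$$R_n=(a_{j-l})_{j,l=0}^{n-1},\qquad a_j=\frac1n\sum_{1\le u\le n,\ \gcd(u,n)=1}e^{2\pi iuj/n}.$$
It is the orthogonal projector onto the primitive frequencies. Thus $R_n+\mu I$ has only the eigenvalues $\mu$ and $1+\mu$.

We first reduce an arbitrary integer matrix to a normal form. Call a matrix *simple* if it has nonnegative integer entries, no zero row, and all row and column sums at most 4.

**Lemma 4.1.** *Let $B$ be an integer matrix without zero rows or columns. Suppose that it has $m$ nonzero entries, all of modulus less than $2^b$, with at most $d$ in each row and column. Put $h=\lceil\log(bd)\rceil$. Then $2^{-b-2h}B$ is a Schur complement, as in Lemma 2.2 with $\nu=O(b+h)$, of a simple matrix $F$ with $O(mb(b+h))$ rows and columns.*

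*Proof.* We compute $2^{-b-2h}Bx$ by gates $v=-v'/2$ and $v=-(v'+v'')/2$, using each variable at most twice. The case $v'=v''$ changes a sign and counts as two uses.

Binary expansion splits $B$ into at most $mb$ terms $\pm2^k$, $0\le k<b$, with at most $2^h$ in each row and column. A pruned binary tree of depth $h$ gives each term in column $c$ its own copy of $\pm2^{-h}x_c$. Then $b-k$ halvings and at most one sign change give $\pm2^{k-b-h}x_c$ with any desired sign. A second pruned tree of depth $h$ adds the terms of each row, with the factor $(-2)^{-h}$.

Give $F$ one column for each variable, one row selecting each output, and one row $2v+v'$ or $2v+v'+v''$ for each gate. Then $F$ is simple. The gate block is $F_{22}=2(I+W)$, where $W$ has row and column sums at most 1 and $W^{b+2h+2}=0$. Hence $\|F_{22}^{-1}\|=O(b+h)$, while $\|F\|\le4$. □

The next lemma is the main construction. Its distortion does not depend on $\mu$, and this is why condition numbers are preserved.

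**Lemma 4.2.** *Let $r\ge6$, $p=p_r$, $n=p_1\cdots p_{r+30}$, and $\mathcal A=\prod_{i\le r}\{1,\dots,p_i-1\}$. Let $F$ be simple, with at most $|\mathcal A|$ rows and at most $|\mathcal A|$ columns. For every $\mu>0$, the matrix $R_n+\mu I$ represents $F^TF+\mu I$ with distortion $p^{O(1)}$. The representation can be computed in $np^{O(1)}$ operations.*

*Proof.* **(a) The quadratic form.** By the Chinese remainder theorem, identify the indices with $\prod_{i\le r+30}\mathbb Z_{p_i}$. Multiplicativity of Ramanujan sums gives $R_n=\bigotimes_i(I-\mathbf 1\mathbf 1^T/p_i)$.

Call an index a *point* if it has no zero coordinate. For any index $u$, let $\Phi(u)$ be the set of points that agree with $u$ in all nonzero coordinates of $u$. Associate with $z\in\mathbb R^n$ the vector $y$ on the points given by
$$y_t=\sum_{u:\ t\in\Phi(u)}(-1)^{\#\{i:\,u_i=0\}}z_u . \tag{4.1}$$
This map is the tensor product of the maps $z\mapsto(z_a-z_0)_{a\ne0}$.

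In one factor, the form $I-\mathbf 1\mathbf 1^T/p_i$ is unchanged when $z_0$ is subtracted from every entry. On the $p_i-1$ remaining entries, it has the eigenvalue $1/p_i$ on constants and 1 on their orthogonal complement. Therefore
$$z^TR_nz=y^T\exp\Big(-\sum_i(\ln p_i)E_i\Big)y\le\|y\|^2, \tag{4.2}$$
where $E_i$ averages along the lines of direction $i$ in the set of points.

**(b) Routing.** View $F$ as a bipartite multigraph, with $F_{\rho c}$ edges between row $\rho$ and column $c$. Give the rows distinct *addresses* in $\mathcal A$, and do the same for the columns. Number the edges at each vertex from 1 to at most 4. The pairs of numbers split the edges into at most 16 matchings.

Extend each matching to a permutation of $\mathcal A$, apply Lemma 2.3, and add one idle step. With $L=2r$, every edge $e=(\rho,c)$ obtains a walk $t_0(e),\dots,t_L(e)$ from the address of $c$ to that of $\rho$. Consecutive addresses lie on a common line. For fixed $j$, an address equals $t_j(e)$ for at most 16 edges.

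Form a 0–1 matrix $F'$ as follows. Its columns are the original variables $x_c$ and new variables $v_{e,1},\dots,v_{e,L}$. With $v_{e,0}=x_c$, its rows are the forms
$$v_{e,j}+v_{e,j+1}\quad(0\le j<L),\qquad\qquad\sum_{e\ni\rho}v_{e,L}.$$
These rows have distinct supports. We give them the address $t_j(e)$ and the address of $\rho$, respectively.

Since $L$ is even, eliminating the new variables by the rows of the first kind gives $F$. The eliminated block is a direct sum of unit bidiagonal matrices, and its inverse has norm at most $L$. By Lemma 2.2, it is enough to represent $F'^TF'+\mu I$.

Assign to each column of $F'$ a line of $\mathcal A$ containing the addresses of its rows. For $v_{e,j}$ take a line through $t_{j-1}(e)$ and $t_j(e)$, and for $x_c$ take any line through the address of $c$. Because $p\ge17$ and $p>2r$, a line is assigned to at most $(16L+1)p\le p^3$ columns. The *label* of a column consists of:

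- the direction of its line;
- its serial number among the columns assigned to that line;
- a checksum, namely the sum modulo $p$ of the fixed coordinates of the line.

There are fewer than $p^5$ labels.

We also color the columns. Give color 1 to $x_c$ and to $v_{e,j}$ for even $j<L$. Give color 2 to $v_{e,j}$ for odd $j$. Give $v_{e,L}$ one of the colors $3,\dots,6$, according to the number of $e$ at its row. Columns that share a row then have different colors.

**(c) Placement.** Divide the last 30 coordinates into six *registers* of five coordinates, one register per color. Using nonzero entries only, a register can hold any label or a blank symbol.

For a row $\rho$ of $F'$, let $t(\rho)$ be the point whose first $r$ coordinates are the address of $\rho$. Each register holds the label of the column of that color meeting $\rho$, and is blank if there is none.

For a column $c$ of $F'$, define an index $u(c)$. Its first $r$ coordinates describe the line of $c$, with a zero in the free position. The register of the color of $c$ holds the label of $c$, and the other registers are zero. The indices $u(c)$ are distinct, and each has exactly 26 zeros.

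We claim that
$$t(\rho)\in\Phi(u(c))\iff F'_{\rho c}=1. \tag{4.3}$$
The implication from right to left holds by construction. Conversely, let $t(\rho)\in\Phi(u(c))$. Then $\rho$ meets a column $c'$ with the same label as $c$. The lines of $c$ and $c'$ have the same direction and both contain the address of $\rho$, so they coincide. Equality of the serial numbers gives $c'=c$. This proves (4.3), which also shows that the points $t(\rho)$ are distinct.

The same argument shows that a point lies in at most one set $\Phi(u(c))$ of each color. Put
$$\Omega=\bigcup_c\Phi(u(c)),\qquad X=\{u(c)\}_c,\qquad Y=\Omega\setminus\{t(\rho)\}_\rho .$$

**(d) A lower bound on $\Omega$.** Let $y$ be a unit vector supported in $\Omega$. Let $\delta_i(t)$ be the fraction of the line of direction $i$ through $t$ that lies in $\Omega$. The Cauchy–Schwarz inequality gives $y^TE_iy\le\sum_ty_t^2\delta_i(t)$.

Fix a point $t$. Exclude the 30 register directions and the at most six directions named by labels in the registers of $t$. Along a line through $t$ in any other direction $i$, the registers are constant. For each color, the checksum in its register can then be satisfied by at most one point of the line. Hence $\delta_i(t)\le6/(p_i-1)$. By Bertrand's postulate and Mertens' estimate,
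$$\sum_i\delta_i(t)\ln p_i\le36\ln p_{r+30}+6\sum_{i\le r}\frac{\ln p_i}{p_i-1}=O(\log p).$$
For symmetric $K$ and a unit vector $y$, Jensen's inequality gives $y^Te^{-K}y\ge e^{-y^TKy}$. Thus, whenever the vector $y$ in (4.1) is supported in $\Omega$,
$$z^TR_nz\ge p^{-O(1)}\|y\|^2. \tag{4.4}$$

**(e) The representation.** Let $z$ be supported in $X\cup Y$, with $z_X=\xi$. By (4.1) and (4.3), the vector $y$ is supported in $\Omega$, and
$$y_{t(\rho)}=(F'\xi)_\rho,\qquad y_t=z_t+\sum_{c:\ t\in\Phi(u(c))}\xi_c\quad(t\in Y).$$
So (4.4) gives $z^T(R_n+\mu I)z\ge p^{-O(1)}\|F'\xi\|^2+\mu\|\xi\|^2$.

For the upper bound, choose $z_Y$ so that $y$ vanishes on $Y$. Each point lies in at most six of the sets $\Phi(u(c))$, and each set has at most $p_{r+30}^{26}$ points. Hence $\|z_Y\|^2\le p^{O(1)}\|\xi\|^2$, and (4.2) gives $z^T(R_n+\mu I)z\le\|F'\xi\|^2+p^{O(1)}\mu\|\xi\|^2$.

The cost bound follows from Lemma 2.3 and $\sum_c|\Phi(u(c))|\le6n$. □

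**Theorem 4.3.** *There is an absolute constant $C$ with the following property. Let $B$ be an integer matrix of full column rank with $m\ge2$ nonzero entries, at most $d$ of them in each row and column. Let $b$ be the bit length of the largest modulus of an entry, and let $\kappa\ge\kappa(B^TB)$. If*
$$n\in\mathcal N,\qquad n\ge m(b+\log m)^C,\qquad 0<\mu\le\frac1{64(bd)^4\kappa},$$
*then $R_n+\mu I$ represents $B^TB$ with distortion $(b+\log n)^C$. The representation can be computed in $O(n\log^Cn)$ operations.*

*Proof.* Delete the zero rows of $B$, and let $m'$ be the larger dimension of the matrix $F$ in Lemma 4.1. Since $\prod_{i\le r}p_i/(p_i-1)\le p_r$, the least $r\ge6$ with $|\mathcal A|\ge m'$ satisfies $p_1\cdots p_r=O(p_r^2m')$. Hence $p_r=O(\log m')$, and $p_1\cdots p_{r+30}\le m(b+\log m)^C$ for large $C$. Lemma 4.2 applies to this $r$ and to every larger one.

By Lemmas 2.2, 4.1, and 4.2, $R_n+\mu I$ represents $\beta^2B^TB+\mu I$, where $\beta=2^{-b-2h}$. From $2^b\le2\|B\|$ and $2^h\le2bd$ we obtain $\beta\ge1/(8b^2d^2\|B\|)$. Thus $\mu I\preceq\beta^2B^TB$, and removing $\mu I$ costs a factor 2 in the distortion. □

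By a *linear program* we mean the following task. An integer matrix $B$ with $m$ nonzeros and no zero rows or columns, a vector $u$, and a number $\omega\ge1$ are given. It is known that $Bx=u$ has a solution $x\ge0$ with $\|x\|\le\omega$. One must find $x\ge0$ with $\|Bx-u\|\le\varepsilon$. Optimization problems take this form through their primal–dual optimality conditions.

**Corollary 4.4.** *Let $\alpha\ge1$ and $\gamma\ge0$. Suppose that $\varepsilon$-solutions of LCP$(q,R_n+\mu I)$ can be computed in $\tilde O(n^\alpha\mu^{-\gamma})$ operations for all $n\in\mathcal N$, $0<\mu<1$, and $q$.*

1. *For all $B$ and $\kappa$ as in Theorem 4.3, $\varepsilon$-solutions of LCP$(q,B^TB)$ can be computed in $\tilde O(m^\alpha(d^4\kappa)^\gamma)$ operations.*
2. *If $\gamma=0$, every linear program can be solved in $\tilde O(m^\alpha)$ operations.*

*For $\gamma=0$, statement 1 also implies the hypothesis.*

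*Proof.* For statement 1, take the least $n$ and the largest $\mu$ allowed by Theorem 4.3, and apply Theorem 3.1.

For statement 2, let $K=\lceil2\omega/\varepsilon\rceil$. The minimizer of $K^2\|Bx-u\|^2+\|x\|^2$ over $x\ge0$ has residual at most $\varepsilon/2$. It solves LCP$(-K^2B^Tu,\tilde B^T\tilde B)$, where $\tilde B$ stacks $KB$ on $I$. Here $\kappa(\tilde B^T\tilde B)\le1+K^2\|B\|^2$, and an $\varepsilon/(2\omega\|B\|)$-solution suffices.

For the converse, let $V$ be the incidence matrix between the elements and the lines of $\prod_i\mathbb Z_{p_i}$. It has $O(n\log n)$ nonzeros, and $R_nV=0$. Choose an integer $j$ with $\mu/4\le4^{-j}\le\mu$, and consider the form
$$\|z-Vv\|^2+4^{-j}(\|z\|^2+\|v\|^2).$$
Its matrix is $4^{-j}B^TB$ for an integer matrix $B$ with $O(n\log n)$ nonzeros and condition number polynomial in $n/\mu$. The form is at least $z^TR_nz+\mu\|z\|^2/4$.

If $\bar E_i$ averages along these full lines, then $z-R_nz$ is the orthogonal sum of the vectors $\bar E_i\prod_{l<i}(I-\bar E_l)z$. It therefore equals $Vv$ for some $v$ with $\|v\|\le\|z\|$. Thus $B^TB$ represents $R_n+\mu I$ with distortion 8, and Theorem 3.1 applies. □

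The modulus iteration with FFT solves satisfies the hypothesis with $(\alpha,\gamma)=(1,\frac12)$. For bounded $d$, statement 1 then returns the familiar bound $\tilde O(m\sqrt\kappa)$. Any smaller $\gamma$ for this one circulant family would improve that bound for all such matrices $B$.

**Remark 4.5.** The convergence theorem of [19] assumes that the circulant and skew-circulant parts of the matrix are positive definite. This assumption does not remove the hardness. Take the Toeplitz matrix of order $3n$ with diagonals $a'_{2j}=a_j$ and $a'_{2j+1}=0$, and add $\mu I$. It contains $R_n+\mu I$ as a principal submatrix. The eigenvalues of its two parts are the values of $\frac12(\mu+\sum_{|j|<3n/2}a_je^{2ij\theta})$ at multiples of $\pi/(3n)$. Since $n$ is odd, the sum has $3n$ consecutive terms and equals 0 or 3. So both parts are positive definite, and the condition number is at most $1+3/\mu$.

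## 5. Universal generating functions

The matrices $R_n+\mu I$ change with $n$, and their spectral measures have atoms. One might hope that the sections of a fixed function with an isolated zero behave better. We show that they need not.

**Theorem 5.1.** *Let $0<\delta\le1$, and let $c$ be a positive integer. There are an even integer $s$, a constant $C$, and an even $2\pi$-periodic function $f\in C^1$ with*
$$C^{-1}|\theta|^{2s}\le f(\theta)\le C|\theta|^s\qquad(|\theta|\le\pi) \tag{5.1}$$
*that have the following property. For every sufficiently large $m$, there are $n\in\mathcal N$ and $N$ with $m\le n\le N\le m^{1+\delta}$ such that $T_N(f)$ represents $R_n+n^{-c}I$ with distortion 4.*

*Proof.* We build $f$ from one term per scale. Each term has a Schur complement that can be computed exactly, and the other terms contribute little to it.

Put $\tau=\delta/6$, and fix an even $s$ with $\tau^2s\ge8c+24$. Constants may depend on $s$, and $|\theta|$ denotes the distance to $2\pi\mathbb Z$. Consecutive elements of $\mathcal N$ have a logarithmic ratio, so we can choose $n_j\in\mathcal N$ with $n_j^{1+\tau}\le n_{j+1}\le n_j^{1+2\tau}$. Set
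$$P_j=\lceil n_j^\tau\rceil,\qquad\mu_j=n_j^{-c},\qquad G_j=n_j^{c+2},\qquad w_j=P_j^{-3s/2}.$$
We omit the subscript while $j$ is fixed.

**(a) Construction.** With the entries $a_l$ of $R_n$, let
$$g(\theta)=2\mu+\sum_{|l|<G}(1-|l|/G)\,a_le^{il\theta}.$$
The sum is a positive combination of shifted Fejér kernels, and $|a_l|\le1$. Hence $0<g\le2G$ and $|g'|\le G^2$. The entries of $T_n(g)-R_n-2\mu I$ have modulus at most $n/G$, so its norm is at most $\mu$. Thus
$$R_n+\mu I\preceq T_n(g)\preceq R_n+3\mu I. \tag{5.2}$$

Let $K$ be the Jackson kernel $(\sin(P\theta/2)/\sin(\theta/2))^s$ divided by its mean, which is $\asymp P^{s-1}$. Define
$$U(\theta)=\frac P{2\pi}\int_{-\pi/P}^{\pi/P}K(\theta-\varphi)\,d\varphi .$$
This is an even trigonometric polynomial of degree at most $sP/2$. Its constant coefficient is 1, and its coefficients at all other multiples of $P$ vanish.

Up to constants, the ratio of $K(\theta)$ to $P(1+P|\theta|)^{-s}$ lies between $\sin^s(P\theta/2)$ and 1. The integral extends over a full period of $\sin^s(P\theta/2)$, on which $1+P|\theta|$ varies by a bounded factor. Consequently,
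$$U(\theta)\asymp P(1+P|\theta|)^{-s},\qquad|U'|\le CPU. \tag{5.3}$$
The second estimate uses $U'(\theta)=\frac P{2\pi}\big(K(\theta+\pi/P)-K(\theta-\pi/P)\big)$.

Fix a smooth, even, $2\pi$-periodic function $\psi\ge0$ that vanishes on $[-1,1]$ and satisfies $\psi(\theta)+\psi(\theta+\pi)=2$. Put
$$f_j(\theta)=w_j\frac{\psi(P_j\theta)\,g_j(2P_j\theta)}{U_j(\theta)},\qquad f(\theta)=(2-2\cos\theta)^s+\sum_{j\ge1}f_j(\theta).$$
The term $f_j$ vanishes for $|\theta|\le1/P_j$. By (5.3),
$$0\le f_j(\theta)\le CG_jP_j^{-s/2}|\theta|^s,\qquad|f_j'|\le CG_j^2P_j^{-s/2}. \tag{5.4}$$
Since $P_j^{-s/2}\le n_j^{-4c-12}$, the series converges in $C^1$, and (5.1) holds.

**(b) One scale.** Fix $j$, and index $T_N$ by the integers from $-sP$ to $(2n+s)P$. Let $X=\{2Pl:0\le l<n\}$, and let $Y$ consist of the indices that are not multiples of $P$.

For $x\in\mathbb R^n$, define $z^x$ by $\widehat{z^x}(\theta)=U(\theta)\hat x(2P\theta)$. This vector is supported in the index range. It equals $x$ on $X$ and vanishes at the other multiples of $P$. So it is admissible in the definition of $T_N[X|Y]$.

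The function
$$f_j\widehat{z^x}=w\,\psi(P\theta)\,g(2P\theta)\,\hat x(2P\theta)$$
has period $2\pi/P$, so its Fourier coefficients are supported on multiples of $P$. Any other admissible vector agrees with $z^x$ at those indices. The cross term in the energy therefore vanishes, and $z^x$ minimizes $\langle f_j|\hat z|^2\rangle$ among admissible vectors.

Using first the coefficients of $U$ and then the identity for $\psi$, we find
$$\langle f_j|\widehat{z^x}|^2\rangle=w\,\big\langle\psi(\theta)g(2\theta)|\hat x(2\theta)|^2\big\rangle=w\,x^TT_n(g)x .$$
The inequality $f\ge f_j$ now gives a lower bound for $T_N(f)[X|Y]$, and the test vector $z^x$ gives an upper bound:
$$wT_n(g)\preceq T_N(f)[X|Y]\preceq wT_n(g)+\sup_\theta\big((f-f_j)U_j^2\big)\,I. \tag{5.5}$$

**(c) Interaction of the scales.** We estimate $f_iU_j^2$ by (5.3) and (5.4).

- *Case I: $i>j$.* Since $|\theta|^s(1+P_j|\theta|)^{-2s}\le P_j^{-s}$,
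$$f_iU_j^2\le CG_iP_i^{-s/2}P_j^{2-s}=Cw_jG_iP_j^2\,(P_j/P_i)^{s/2}.$$
- *Case II: $i<j$.* On the support of $f_i$ we have $|\theta|^{-s}\le P_i^s$, so
$$f_iU_j^2\le CG_iP_i^{s/2}P_j^{2-2s}=Cw_jG_iP_j^2\,(P_i/P_j)^{s/2}.$$

Let $l=\max(i,j)$. Then $G_iP_j^2\le n_l^{c+4}$ and
$$P_{l-1}/P_l\le2n_l^{-\tau^2/(1+\tau)}\le2n_l^{-\tau^2/2}.$$
By the choice of $s$, both cases give $f_iU_j^2\le Cw_jn_l^{-c-2}$. Moreover,
$$(2-2\cos\theta)^sU_j^2\le CP_j^{2-2s}\le Cw_jn_j^{-c-2}.$$
Summing over $i\ne j$ yields $(f-f_j)U_j^2\le Cw_jn_j^{-c-1}$. For large $j$ this is at most $w_j\mu_j$. By (5.2) and (5.5),
$$R_n+\mu I\preceq w^{-1}T_N(f)[X|Y]\preceq R_n+4\mu I .$$

Finally, given a large $m$, take the first $n_j\ge m$. Then $n_j\le m^{1+2\tau}$, and $N=O(m^{(1+2\tau)(1+\tau)})\le m^{1+\delta}$. □

Being $C^1$, the function $f$ lies in the Wiener class. Also $\kappa(T_N(f))=O(N^{2s})$. Indeed, $z^TT_N(f)z$ dominates the squared norm of the $s$th difference of $z$, and $z$ is recovered from that difference by $s$ summations, each of norm at most $N$.

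**Corollary 5.2.** *For every $0<\delta\le1$ and $c_0\ge1$, there is a function $f$ as in Theorem 5.1 with the following property. Suppose that $\varepsilon$-solutions of LCP$(q,T_N(f))$ can be computed in $\tilde O(N^\alpha)$ operations, where $\alpha\ge1$. Then, given the Fourier coefficients of $f$, every linear program with $m$ nonzeros in which the moduli of the entries, $\omega$, and $1/\varepsilon$ are at most $m^{c_0}$ can be solved in $\tilde O(m^{\alpha(1+\delta)})$ operations.*

*Proof.* The matrix $\tilde B$ in the proof of Corollary 4.4 has $O(m)$ nonzeros, bit length $O(c_0\log m)$, and condition number $m^{O(c_0)}$. Hence there is $c=c(c_0)$ such that $\mu=n^{-c}$ is allowed in Theorem 4.3 for every admissible $n$. Apply Theorem 5.1 with this $c$, and with $m$ replaced by the lower bound on $n$ in Theorem 4.3. Then some $T_N(f)$ with $N=\tilde O(m^{1+\delta})$ represents $\tilde B^T\tilde B$ with polylogarithmic distortion. Theorem 3.1 completes the proof, with products by $T_N(f)$ computed by the FFT. □

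The Fourier coefficients do not depend on the linear program. The cost of tabulating them is not included in the bound.

## 6. A fast method for contact kernels

In this section, $d$ denotes a fixed number of levels. Let $A$ be the $d$-level Toeplitz matrix on the grid $\{0,\dots,2^J-1\}^d$, of order $N=2^{Jd}$ with $J\ge1$. Suppose that its generating function is even and satisfies
$$f(\theta)\asymp|\theta|^{-\sigma}\ \text{ on }[-\pi,\pi]^d,\qquad0<\sigma\le1,\quad\sigma<d. \tag{6.1}$$
Let $E_l$ be the orthogonal projector of $\ell^2(\mathbb Z^d)$ onto the vectors that vanish outside the grid and are constant on its dyadic cubes of side $2^l$. On the grid, put
$$H=\sum_{l=0}^J2^{l\sigma}E_l .$$

**Lemma 6.1** (Compare [16]). *There are $\lambda,\Lambda>0$, determined by $J$, $d$, $\sigma$, and the constants in (6.1), such that $\lambda H\preceq A\preceq\Lambda H$. Here $\Lambda/\lambda=O(1)$ if $\sigma<1$, and $\Lambda/\lambda=O(J^2)$ if $\sigma=1$.*

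*Proof.* Put $W_l=E_l-E_{l+1}$ for $l<J$, and $W_J=E_J$. For $k\ge0$, let $\Pi_k$ project onto the frequencies $2^{-k-1}\pi<\|\theta\|_\infty\le2^{-k}\pi$. For $z$ supported on the grid,
$$z^TAz\asymp\sum_k2^{k\sigma}\|\Pi_kz\|^2,\qquad z^THz\asymp\sum_l2^{l\sigma}\|W_lz\|^2.$$

Let $k\le l$, and let $v$ lie in the range of $W_l$. Then $\|v(\cdot+2^ke_i)-v\|^2\le4\cdot2^{k-l}\|v\|^2$ for each coordinate direction $i$. At every frequency retained by $\Pi_k$, one of these difference operators has a multiplier of modulus at least $\sqrt2$. Hence $\|\Pi_kW_l\|\le C2^{-(l-k)/2}$.

Let $k>l$, and let $u$ lie in the range of $\Pi_k$. For $l<J$, the discrete Poincaré inequality on cubes gives $\|W_lu\|\le C2^l\|\nabla u\|\le C2^{l-k}\|u\|$. For $l=J$, the bound $\|u\|_\infty\le2^{-kd/2}\|u\|$ gives $\|W_Ju\|\le2^{(J-k)d/2}\|u\|$. Hence $\|\Pi_kW_l\|\le C2^{-(k-l)\min(1,d/2)}$.

The array $2^{(k-l)\sigma/2}\|\Pi_kW_l\|$ thus has bounded row and column sums. Expanding $z=\sum_lW_lz$ and applying the Schur test gives $A\preceq CH$. The array $2^{(l-k)\sigma/2}\|\Pi_kW_l\|$ has row and column sums $O(1)$ if $\sigma<1$, and $O(J)$ if $\sigma=1$. Expanding $z=\sum_k\Pi_kz$ gives the other inequality. □

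**Lemma 6.2.** *For every $q$, LCP$(q,H)$ can be solved exactly in $O(N\log N)$ operations.*

*Proof.* Write $H=\sum_Qh_Q\mathbf 1_Q\mathbf 1_Q^T$, where $Q$ runs over the dyadic cubes and $h_Q>0$. Let $H_Q$ be the part of this sum over the cubes contained in $Q$. Let $m_Q(t)$ be the sum of the entries of the solution of LCP$(q_Q-t\mathbf 1,H_Q)$. For a single grid point $i$, we have $m_{\{i\}}(t)=\max(t-q_i,0)$.

For a larger cube, let $S_Q$ be the sum of the functions of its children. A vector $z$ solves the problem on $Q$ exactly when its restrictions solve the problems on the children with the parameter $u=t-h_Q\mathbf 1^Tz$. Hence
$$t=u+h_QS_Q(u),\qquad m_Q(t)=S_Q(u). \tag{6.2}$$
By induction, $u\mapsto t$ is an increasing bijection, and $m_Q$ is continuous, nondecreasing, and piecewise linear with at most $|Q|$ breakpoints. Merging the sorted breakpoint lists of the children computes $m_Q$ in $O(|Q|)$ operations.

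Starting from $t=0$ on the whole grid, solve (6.2) downwards to obtain all entries of the solution. Each of the $J+1$ levels costs $O(N)$. □

**Method 2.** Haar-Preconditioned Projection Method.

*Step 1:* Set $z^0=y^0=0$ and $k=0$.

*Step 2:* Compute $q^k=(Ay^k+q)/\Lambda-Hy^k$, using the FFT for $Ay^k$.

*Step 3:* Compute the solution $z^{k+1}$ of LCP$(q^k,H)$ by Lemma 6.2.

*Step 4:* Set $y^{k+1}=z^{k+1}+\frac{\sqrt\Lambda-\sqrt\lambda}{\sqrt\Lambda+\sqrt\lambda}(z^{k+1}-z^k)$, increase $k$, and go to Step 2.

**Theorem 6.3.** *Assume (6.1). For every $q$, Method 2 reaches $\|z^k-z^*\|_A\le\varepsilon\|z^*\|_A$ in $O(N\log N\log(1/\varepsilon))$ operations if $\sigma<1$, and in $O(N\log^2N\log(1/\varepsilon))$ operations if $\sigma=1$.*

*Proof.* In the $H$ inner product, $\phi(z)=\frac12z^TAz+q^Tz$ is $\Lambda$-smooth and $\lambda$-strongly convex. Method 2 is Nesterov's accelerated projected gradient method in this inner product. By [3, Theorem 10.42],
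$$\phi(z^k)-\phi(z^*)\le\big(1-\sqrt{\lambda/\Lambda}\big)^k\Big(\phi(0)-\phi(z^*)+\tfrac\lambda2\|z^*\|_H^2\Big).$$
The left side is at least $\frac12\|z^k-z^*\|_A^2$. Complementarity gives $\phi(0)-\phi(z^*)=\frac12\|z^*\|_A^2$, so the last factor is at most $\|z^*\|_A^2$. Now apply Lemmas 6.1 and 6.2. □

**Example 6.4.** The test matrices of [19] have the diagonals
$$a_j=(1+|j|)^{-p}=\frac1{\Gamma(p)}\int_0^\infty t^{p-1}e^{-t}e^{-t|j|}\,dt.$$
The generating function of $e^{-t|j|}$ is a Poisson kernel. It is $\asymp t/(t^2+\theta^2)$ for $t\le1$ and $\asymp1$ for $t\ge1$. For $0<p<1$, integration gives $f\asymp|\theta|^{p-1}$. Method 2 therefore needs $O(1)$ steps per digit, whereas $\sqrt{\kappa(A)}\asymp N^{(1-p)/2}$.

**Example 6.5.** Consider half-space contact with piecewise constant pressures and midpoint collocation. Up to a constant factor, $a_j$ is the integral of $1/|x|$ over the unit square centered at $j\in\mathbb Z^2$. From $1/|x|=\pi^{-1/2}\int_0^\infty t^{-1/2}e^{-t|x|^2}dt$ we obtain
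$$f(\theta)=\pi^{-1/2}\int_0^\infty t^{-1/2}\varphi_t(\theta_1)\varphi_t(\theta_2)\,dt,\qquad\varphi_t(\vartheta)=\sum_je^{ij\vartheta}\int_{j-1/2}^{j+1/2}e^{-tx^2}dx .$$
Let $g_t(x)=e^{-x^2/(4t)}/x$. For $0<\vartheta\le\pi$, Poisson summation gives
$$\varphi_t(\vartheta)=2\sqrt{\pi/t}\,\sin(\vartheta/2)\sum_{k\ge0}(-1)^k\big[g_t(\vartheta+2\pi k)+g_t(2\pi-\vartheta+2\pi k)\big].$$
Both alternating series have decreasing terms, and $g_t(\vartheta+2\pi)\le g_t(\vartheta)/3$. So the sum lies between $\frac23g_t(\vartheta)$ and $2g_t(\vartheta)$. Thus $\varphi_t(\vartheta)\asymp t^{-1/2}e^{-\vartheta^2/(4t)}$ uniformly, which also justifies the integral formula for $f$ by Fubini's theorem. It follows that
$$f(\theta)\asymp\int_0^\infty t^{-3/2}e^{-|\theta|^2/(4t)}dt\asymp|\theta|^{-1}.$$
Theorem 6.3 applies with $d=2$ and $\sigma=1$. The cost is $O(N\log^2N)$ per digit for every surface, with no assumption on the contact region. The bound based on $\sqrt\kappa$ is $O(N^{5/4}\log N)$.

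## 7. Conclusions

Toeplitz structure alone does not make the positive definite LCP easier than sparse linear programming. This holds for a circulant with two eigenvalues and under the positivity assumptions of the MCSCS method. For polynomially bounded programs, it also holds for the sections of one generating function with a single zero of finite order, with an arbitrarily small loss in the exponent. The contact matrix can be handled in nearly linear time because its generating function is comparable to $|\theta|^{-1}$.

The results concern exact arithmetic, and we report no numerical experiments. The logarithmic powers in Section 4 are large, and the order of the zero in Theorem 5.1 grows like $c/\delta^2$. We do not know whether a zero of small order can give the same hardness.

## References

[1] G. S. Ammar and W. B. Gragg, *Superfast solution of real positive definite Toeplitz systems*, SIAM J. Matrix Anal. Appl., 9 (1988), pp. 61–76.

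[2] Z.-Z. Bai, *Modulus-based matrix splitting iteration methods for linear complementarity problems*, Numer. Linear Algebra Appl., 17 (2010), pp. 917–933.

[3] A. Beck, *First-Order Methods in Optimization*, SIAM, Philadelphia, 2017.

[4] A. Bemporad and M. Paggi, *Optimization algorithms for the solution of the frictionless normal contact between rough surfaces*, Int. J. Solids Struct., 69–70 (2015), pp. 94–105.

[5] V. E. Beneš, *Mathematical Theory of Connecting Networks and Telephone Traffic*, Academic Press, New York, 1965.

[6] R. H. Chan and M. K. Ng, *Conjugate gradient methods for Toeplitz systems*, SIAM Rev., 38 (1996), pp. 427–482.

[7] L. Chen, R. Peng, and D. Wang, *$\ell_2$-norm flow diffusion in near-linear time*, arXiv:2105.14629, 2021.

[8] M. B. Cohen, Y. T. Lee, and Z. Song, *Solving linear programs in the current matrix multiplication time*, J. ACM, 68 (2021), Art. 3.

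[9] D. Coppersmith and J. Steinberger, *On the entry sum of cyclotomic arrays*, Integers, 6 (2006), Art. A26.

[10] J. A. De Loera and S. Onn, *All linear and integer programs are slim 3-way transportation programs*, SIAM J. Optim., 17 (2006), pp. 806–821.

[11] M. Ding, R. Kyng, and P. Zhang, *Two-commodity flow is equivalent to linear programming under nearly-linear time reductions*, arXiv:2201.11587, 2022.

[12] J. A. Kelner, *Solving linear systems in $\tilde O(mn\log(\kappa/\epsilon))$ bit operations*, arXiv:2609.38101, 2026.

[13] R. Kyng and P. Zhang, *Hardness results for structured linear systems*, arXiv:1705.02944, 2017.

[14] J. L. Martin and V. Reiner, *Cyclotomic and simplicial matroids*, Israel J. Math., 150 (2005), pp. 229–240.

[15] M. K. Ng, *Circulant and skew-circulant splitting methods for Toeplitz systems*, J. Comput. Appl. Math., 159 (2003), pp. 101–108.

[16] P. Oswald, *Multilevel norms for $H^{-1/2}$*, Computing, 61 (1998), pp. 235–255.

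[17] A. Schrijver, *Bipartite edge coloring in $O(\Delta m)$ time*, SIAM J. Comput., 28 (1998), pp. 841–846.

[18] E. A. H. Vollebregt, *A new solver for the elastic normal contact problem using conjugate gradients, deflation, and an FFT-based preconditioner*, J. Comput. Phys., 257 (2014), pp. 333–351.

[19] M. Wu and C. Li, *Modulus-based circulant and skew-circulant splitting iteration method for the linear complementarity problem with a Toeplitz matrix*, Electron. Trans. Numer. Anal., 55 (2022), pp. 391–400.

[20] J. Zhao, E. A. H. Vollebregt, and C. W. Oosterlee, *A full multigrid method for linear complementarity problems arising from elastic normal contact problems*, Math. Model. Anal., 19 (2014), pp. 216–240.
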